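# Exact ℓ₁ and ℓ₂ Nearest Neighbor Search at Data-Dependent Rates Using Randomized Partition Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized partition trees find exact nearest neighbors at a cost governed by the distances from the query to the data. Data-dependent hashing has much better exponents, but solves an approximate problem with a prescribed radius and approximation factor. We construct a randomized partition tree for the ℓ₁ and ℓ₂ norms that has both advantages. Its query time is bounded by a new potential function, the value of a linear program over the query's distances. One forest attains the optimal data-dependent hashing exponents for all approximation factors at once, and returns the exact neighbor at an additive cost of the number of approximate ones. For data from a doubling measure of dimension $d_0$, the dependence on $d_0$ is $(4/3+\varepsilon)^{d_0}$ in ℓ₁ and $(4/3+\varepsilon)^{d_0/2}$ in ℓ₂. We prove that the latter is optimal for search trees with simple regions, even when the regions depend on the data.

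**Keywords:** Exact Nearest Neighbor Search, Randomized Partition Tree, Data-Dependent Hashing, Doubling Measure.

## 1 Introduction

Given $n$ points in $\mathbb R^d$, we want to find the one closest to a query $q$ while examining few of the others. Fix $p\in\{1,2\}$, order the data as $x_{(1)},x_{(2)},\dots$ by increasing $\ell_p$ distance from $q$, and put
$$c_i=\|q-x_{(i)}\|_p^p\,/\,\|q-x_{(1)}\|_p^p .$$
Dasgupta and Sinha [12] bounded the failure probability of random projection (RP) trees in ℓ₂ by a potential function of these ratios. Sinha [21] did the same in ℓ₁, and found experimentally that such trees outperform locality sensitive hashing (LSH). The bounds do not explain this finding. They are vacuous for small leaves when the ratios are bounded, and they need leaves of size $d_0^{O(d_0)}$ for doubling measures of dimension $d_0$. Metric data structures [8, 15] reduce the last figure to $2^{O(d_0)}$.

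The strongest known bounds of this query-dependent kind come from hashing. Following [1], Christiani, Pagh and Thorup [10] find the exact neighbor as fast as an LSH table tuned to the query. With optimal data-independent hash functions [3, 19], the logarithm of the query time is essentially $\max_i(\ln i)/c_i$. Thus the time is $n^{1/c}$ when $c_2\ge c$. For the approximate problem, Andoni and Razenshteyn [5] lowered the exponent to $1/(2c-1)$ by data-dependent hashing, and [4] obtained the full time–space trade-off. Both results are optimal in hashing models [4, 6]. Trees can also be optimized for a given data set while keeping the exponent $1/c$ [2]. Extending query-adaptive exact search to data-dependent hashing is posed as an open direction in [10].

We provide this extension. For $s,\sigma\ge1$, $\bar s=\min(s,\sigma)$ and $\theta\in[0,1]$, define
$$K(s,\sigma)=\frac{\bar s\,(2\sigma-1)}{2\sigma-\bar s},\qquad g_\theta(w)=\frac14\Big((1+\theta)\sqrt w+\frac{1-\theta}{\sqrt w}\Big)^2,\qquad K_\theta=g_\theta\circ K. \tag{1}$$
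For a finite nonnegative measure $\nu$ on $[1,\infty)$, write $\|\nu\|$ for its mass and $K_\theta\nu(s)=\int K_\theta(s,\sigma)\,d\nu(\sigma)$. Our potential function is
$$\Gamma_\theta(q)=\inf\{\|\nu\| : K_\theta\nu(c_i)\ge\ln i\ \text{ for all } i\}. \tag{2}$$
The main result, Theorem 3.6, says that up to factors $n^\varepsilon$, **a forest of $e^{\theta^2\Gamma_\theta(q)}$ trees finds the exact nearest neighbor in time $e^{\Gamma_\theta(q)}$**. This holds for every data set and every query. The trees are built without knowing $\theta$, the ratios or the distance scale. The choice $\theta=0$ gives near-linear space, and $\theta=1$ balances time against space per point.

One might expect the answer for $\theta=1$ to be $\max_i(\ln i)/(2c_i-1)$, which applies the exponent of [5] to each distance separately. For search trees this is false. On uniform Euclidean data, we prove a lower bound that exceeds this guess and matches (2).

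The construction borrows recentering on pseudo-random spherical pieces from [5], asymmetric Gaussian filters from [4, 7], and random radii from [9]. The new ingredients are a scale-free rule for choosing the pieces, the potential function with its domination principle, and the lower bound. The results are asymptotic, and the constants depend very badly on $\varepsilon$.

Section 2 describes the tree and Section 3 analyzes it. Section 4 compares it with hashing and proves the lower bound. Section 5 concludes.

## 2 Partition trees using recentered Gaussian projections

We work on a real RAM with random sampling. The data points are distinct, and the query is fixed independently of the random choices. Constants in $O(\cdot)$ may depend on the accuracy parameter $\eta\le1/100$. Set
$$\delta=\eta^2/50,\qquad \zeta=e^{-2/\eta^2}/4,\qquad \Lambda=\lceil 80/(\zeta\eta^2)\rceil .$$
Let the integer $\kappa$ be sufficiently large in terms of $\eta$, and put
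$$\lambda=\Lambda\kappa,\quad M=\lceil e^\lambda\rceil,\quad t=\sqrt{2\lambda},\quad \varphi=e^{-\kappa/\eta^2},\quad D=\lceil\eta^2\ln n/\kappa\rceil .$$
In particular, $3t\le\kappa$, $1/(\delta M)\le\varphi^2$ and $n\varphi^D\le1$. Finally, $n$ is sufficiently large in terms of these constants.

### 2.1 Gaussian projections for both norms

Write $\operatorname{dist}(x,y)=\|x-y\|_p^p$. We use a random map $f:\mathbb R^d\to\mathbb R^k$ for which $f(x)-f(y)$ has independent $N(0,\operatorname{dist}(x,y)/k)$ coordinates.

For $p=2$, take a Gaussian matrix. For $p=1$, take $f_j(x)=k^{-1/2}\sum_{l=1}^dW_{jl}(x_l)$, where the $W_{jl}$ are independent two-sided Brownian motions. This realizes the classical square-root embedding of ℓ₁ into Hilbert space [20]. We store $W_{jl}$ at the data coordinates. A query samples its own values from the conditional law after $d$ binary searches.

With $k=O(\log n)$, the chi-squared tail bound gives, with probability at least $1-n^{-2}$,
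$$\|f(q)-f(x_{(i)})\|_2^2\in(1\pm\eta/4)\operatorname{dist}(q,x_{(i)})\quad\text{for all } i. \tag{3}$$
From here through Proposition 3.5, points lie in $\mathbb R^k$, and norms and balls are Euclidean.

### 2.2 The tree

A node with point set $C$ repeatedly removes a dense ball from a pool $P\subseteq C$. Put $\tau=|C|/M$. A ball $B$ of radius $b_0$ is *heavy* if $|B\cap P|\ge\tau$ and every ball $B'$, of any radius $\rho$, satisfies
$$|B'\cap P|\le\max\big\{\tau/\delta,\ ((1+3\delta)\rho/b_0)^\kappa\,|B\cap P|\big\}. \tag{4}$$

The removed points form a *group* with a center $z$ and a radius $b$. A large group is divided into $\lambda$ *shells*, by rounding $\|y-z\|^2$ up to a positive multiple $\rho^2$ of $b^2/\lambda$. For each shell put $h^2=(b^2-\rho^2)/2$ and $b'^2=(b^2+\rho^2)/2$. A point $y$ in the shell is represented by the unit vector
$$\hat y=\big(y-z,\ h,\ \sqrt{\rho^2-\|y-z\|^2},\ 0\big)/b'\in\mathbb R^{k+3}.$$

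**Algorithm 1** MakeTree($C$)

1. If $|C|\le2M$ or the depth is $D$, return a leaf holding $C$.
2. Set $P=C$. While $|P|>\tau/\delta$:
   - Find a heavy ball $B(z,b_0)$, and draw $b$ uniformly from $[b_0,(1+\delta)b_0]$.
   - Remove the group $G=P\cap B(z,b)$ from $P$.
   - If $|G|\le\varphi|C|$, make $G$ a child.
   - Otherwise call $G$ *round*. Draw independent standard Gaussian vectors $v_1,\dots,v_M$. Divide $G$ into children according to the shell of $y$ and the index $j$ maximizing $\langle v_j,\hat y\rangle$.
3. Make the remainder $P$ a child, and recurse on all nonempty children.

**Lemma 2.1.** *A heavy ball can be found in time $|P|\operatorname{polylog}n$, with failure probability at most $n^{-6}$.*

*Proof.* Draw $O(\log n)$ centers, each the mean of $\lceil2/\delta\rceil$ independent uniform points of $P$. Among balls with these centers and at least $\tau$ pool points, choose one maximizing the density $|B\cap P|/\text{radius}^\kappa$.

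For comparison, take the densest of all balls with more than $\tau/\delta$ pool points. Let $\rho$ be its radius and $A$ its set of pool points. The mean squared distance from $A$ to its centroid is at most $\rho^2$. With probability at least $M^{-\lceil2/\delta\rceil}/2$, a sample lies in $A$ and its mean $z$ is within $\sqrt\delta\rho$ of that centroid. Markov's inequality then puts at least $\delta|A|\ge\tau$ points in $B(z,(1+2\delta)\rho)$. Since $\delta(1+2\delta)^{-\kappa}\ge(1+3\delta)^{-\kappa}$, the chosen ball satisfies (4). □

A tree therefore takes time and space $n\operatorname{polylog}n$. We build at most $n^2$ trees, and analyze the process in which sampling is repeated until the ball is heavy. It differs from the actual process with probability at most $n^{-2}$.

### 2.3 Searching a tree

A search has a radius $r>0$, a budget $U>0$ and a parameter $\theta\in[0,1]$. At a round group, put $a=\|q-z\|$ and
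$$\sigma=\max\Big(1,\frac{a^2+b^2}{r^2}\Big),\quad \alpha=1-\frac1\sigma,\quad \gamma=\frac{\alpha+\theta}{1+\alpha\theta},\quad \Delta=\frac{\lambda(1-\alpha^2)}{(1+\alpha\theta)^2}.$$
If $a^2+b^2\ge r^2$, represent $q$ in each shell by the unit vector
$$\hat q=\big(2b'(q-z),\ 2b'h,\ 0,\ a^2-\rho^2\big)/(a^2+b^2).$$
For every $y$ in the shell, expanding the inner product gives
$$\langle\hat q,\hat y\rangle=1-\frac{\|q-y\|^2}{a^2+b^2}-e_y,\qquad 0\le e_y\le1/\lambda. \tag{5}$$
If $a^2+b^2<r^2$, take $\hat q=(0,0,0,1)$, which is orthogonal to every $\hat y$. A child with index $j$ is *kept* if $\langle v_j,\hat q\rangle\ge\gamma t-1$.

The search carries a *clock* $u$, which is $0$ at the root.

**Algorithm 2** Search($C,u$)

1. If $C$ is a leaf or $u\ge U$, scan all of $C$ and return.
2. Go through the groups in their order of removal. *Enter* each group whose ball meets $B(q,r)$, and stop after the first ball that contains $B(q,r)$. For an entered group $G$:
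   - If $b<\eta r$, call $G$ *tiny* and scan it with probability $e^{-\theta^2(U-u)}$.
   - Otherwise, if $G$ is round, call Search($C',u+\Delta$) on each kept child $C'$.
   - Otherwise call Search($G,u$).
3. Search the remainder, if nonempty, with clock $u$.

Every point of $C\cap B(q,r)$ belongs to an entered group or to the remainder. The *cost* of a search is the number of visited nodes plus the number of scanned points.

## 3 Analysis of the recentered partition tree

We first study the geometry of the groups and the effect of one Gaussian split. The potential function then combines these estimates along a path.

### 3.1 How does a group appear from the query?

By (4), a ball of radius $\rho$ contains at most a fraction
$$\max\{\varphi,\ ((1+5\delta)\rho/b)^\kappa\} \tag{6}$$
of a round group.

**Lemma 3.1.** *For any $q$, at least half of the points $y$ in a round group satisfy $\|q-y\|^2\in(1\pm\eta)(a^2+b^2)$.*

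*Proof.* Write $q-z=av$ with $\|v\|=1$, and let $\chi=\sqrt{12\delta}$. Consider the points with $\|y-z\|\le(1-6\delta)b$, those with $\langle v,y-z\rangle\ge\chi b$, and those with $\langle v,y-z\rangle\le-\chi b$. These three sets lie in balls of radius $(1-6\delta)b$ centered at $z$ and $z\pm\chi bv$. By (6), each holds at most a sixth of the group. For every other point, $\|q-y\|^2$ differs from $a^2+b^2$ by at most $12\delta b^2+2\chi ab\le\eta(a^2+b^2)$. □

**Lemma 3.2.** *At any node, the expected number of entered groups that are not tiny, counting the remainder as one, is at most $(4/\eta)^\kappa$.*

*Proof.* For $i\ge0$ let $\beta=2^i\eta r/2$. Say that a heavy ball has class $i$ if $\beta\le b_0<2\beta$ and $\|q-z\|\le2b_0+r$. Every entered group that is not tiny comes from a ball with a class.

All groups of class $i$ lie in $B(q,8\beta+r)$. By (4), each removes at least a fraction $(\eta/3)^\kappa$ of the pool points in this ball. There are initially at most $M\tau$ such points, and at least $\tau$ before each removal. Hence class $i$ has at most $1+(3/\eta)^\kappa\ln M$ members.

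Every entered group except possibly the last satisfies $|\|q-z\|-b|\le r$. The class is determined before $b$ is drawn, and this event has conditional probability at most $2r/(\delta\beta)$. Summing over classes bounds the expectation by
$$2+\frac8{\delta\eta}\big(1+(3/\eta)^\kappa\ln M\big)\le(4/\eta)^\kappa.\qquad\square$$

### 3.2 Probability estimates for one split

We record some properties of (1). The function $g_\theta$ is convex and nondecreasing on $[1,\infty)$, with $g_\theta(1)=1$ and $g_\theta(w)\ge w/4$. Thus $K_\theta(s,\sigma)$ is nondecreasing in $s$, constant in $s$ for $s\ge\sigma$, and equal to $1$ if either argument is $1$. Differentiation shows that $\ln K_\theta$ is 2-Lipschitz in each of $\ln s$ and $\ln\sigma$.

Let $I(\omega)=(\gamma-\omega)_+^2/(1-\omega^2)$. We have $\lambda(1-\gamma^2)=(1-\theta^2)\Delta$. For $\omega=1-\bar s/\sigma$ we also have
$$\lambda I(\omega)+(1-\theta^2)\Delta=\frac{\lambda(1-\omega\gamma)^2}{1-\omega^2}=\Delta K_\theta(s,\sigma). \tag{7}$$
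The second equality follows from $K(s,\sigma)=\frac{(1+\alpha)(1-\omega)}{(1-\alpha)(1+\omega)}$ and
$$2(1+\alpha\theta)(1-\omega\gamma)=(1+\theta)(1+\alpha)(1-\omega)+(1-\theta)(1-\alpha)(1+\omega).$$
Taking $s=1$ gives $\lambda I(\alpha)=\theta^2\Delta$, and taking $s=\sigma$ gives $\Delta K_\theta(\sigma,\sigma)=\lambda$. Since $K\ge\bar s$, the definition of $\Delta$ yields
$$\frac{\lambda}{2\sigma}\le\Delta\le\frac{2\lambda}{\sigma},\qquad \frac{\lambda\bar s}{8\sigma}\le\Delta K_\theta(s,\sigma)\le\lambda. \tag{8}$$

**Proposition 3.3.** *Fix a round group. Over the choice of its Gaussian vectors:*

(i) *The expected number of kept children is at most $e^{3t+(1-\theta^2)\Delta}$.*

(ii) *If $\|q-y\|\le r$, the child containing $y$ is kept with probability at least $e^{-3t-\theta^2\Delta}$.*

(iii) *If $s\ge1$ and $\|q-y\|^2\ge(1-\eta)sr^2$, that probability is at most*
$$\exp\big(3t+(1-\theta^2)\Delta-(1-16\eta)\Delta K_\theta(s,\sigma)\big).$$

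*Proof.* There are at most $\lambda M$ children. For each index, the test passes with probability at most $e^{-\lambda\gamma^2+t}$. This proves (i).

Put $\omega'=\langle\hat q,\hat y\rangle$ and $Z=\max_j\langle v_j,\hat y\rangle$. Gaussian tail bounds give $\Pr(Z<t-1)\le e^{-\lambda}$ and $\Pr(t-1\le Z\le t)\ge1/2$. At the maximizing index, the query's score is $\omega'Z+\sqrt{1-\omega'^2}\,N$, where $N$ is an independent standard Gaussian.

For $\omega<\gamma$ we have $I'(\omega)=-2AB$, where
$$A=\frac{1-\omega\gamma}{1-\omega^2},\qquad B=\frac{\gamma-\omega}{1-\omega^2}.$$
Both numbers lie in $[0,1]$ if $\omega\ge0$, and in $[0,2]$ if $\omega\ge-1/2$.

In (ii), we have $\omega'\ge\alpha-1/\lambda$ by (5), and trivially so if $a^2+b^2<r^2$. The child is kept whenever $t-1\le Z\le t$ and $N\ge t\sqrt{I(\omega')}$, with the convention $I(1)=0$. Since $\lambda I(\omega')\le\theta^2\Delta+8$, this has probability $\Omega(e^{-\theta^2\Delta}/t)$, with an absolute implied constant.

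In (iii), we have $\omega'\le\omega_1:=1-(1-\eta)\bar s/\sigma$. We claim that the probability is at most $e^{3t-\lambda I(\omega_1)}$. This is trivial if $\omega_1\ge\gamma$. Otherwise evaluate $A,B$ at $\omega_1$, so that
$$A^2+B^2+2AB\omega_1=A+B\gamma=1+I(\omega_1).$$
Let $Y,Y'$ be standard Gaussians with correlation $\omega'$. Markov's inequality for $e^{t(AY+BY')}$ gives
$$\Pr(Y\ge t-1,\ Y'\ge\gamma t-1)\le e^{2t-\lambda(1+I(\omega_1))}.$$
Summing over the $M$ indices and adding $\Pr(Z<t-1)$ proves the claim, because $I(\omega_1)\le1$. Finally, $I(\omega_1)\ge I(1-\bar s/\sigma)-2\eta\bar s/\sigma$, and (7) and (8) give (iii). □

### 3.3 The potential function and the cost of exact search

A split with parameter $\sigma$ removes points at squared distance $sr^2$ at rate $K_\theta(s,\sigma)$ per unit of clock, relative to the growth of the search. A measure $\nu$ in (2) can be read as a schedule of splits that removes all the competing points. The tree cannot choose its schedule, because the values of $\sigma$ are dictated by the surviving data. The next lemma will show that the schedule it gets is essentially no longer than the best one.

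**Lemma 3.4 (domination principle).** *Let $\xi,\nu$ be finite nonnegative measures on $[1,\infty)$, with $\xi$ finitely supported. If $K_\theta\xi\le K_\theta\nu$ on the support of $\xi$, then $\|\xi\|\le\|\nu\|$.*

*Proof.* Let $T\ne\emptyset$ be the support of $\xi$. Consider the symmetric two-player game on $T$ in which playing $\sigma$ against $s$ costs $K_\theta(s,\sigma)$. Every finite symmetric game has a symmetric mixed equilibrium [18]. Thus there are a probability vector $w$ on $T$ and a number $F_0>0$ such that
$$F(\sigma)=\sum_{s\in T}w_sK_\theta(s,\sigma)$$
is at least $F_0$ on $T$, with equality on the support of $w$.

As a function of $\beta=1/\sigma$, the kernel $K(s,\sigma)$ equals $2/\beta-1$ for $\sigma\le s$, and $1+2(s-1)/(2-s\beta)$ for $\sigma\ge s$. Both pieces are convex in $\beta$. The first increases with $\sigma$, and the second does not increase. Composition with $g_\theta$ preserves these properties.

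Hence $F$ is convex in $\beta$ between consecutive points of the support of $w$, and does not increase as $\sigma$ moves outward from the extreme support points. So $F\le F_0$ everywhere, and $F=F_0$ on all of $T$. Therefore
$$F_0\|\xi\|=\sum_sw_sK_\theta\xi(s)\le\sum_sw_sK_\theta\nu(s)=\int F\,d\nu\le F_0\|\nu\|.\qquad\square$$

An atom of mass $\ln n$ at $1$ is always feasible in (2), so $\Gamma_\theta\le\ln n$.

**Proposition 3.5.** *Run Algorithm 2 on one random tree, with $U\le2\ln n$.*

(a) *Each point in $B(q,r)$ is scanned with probability at least $n^{-\eta}e^{-\theta^2U}$.*

(b) *Suppose the data can be listed as $y_1,y_2,\dots$ with $\|q-y_i\|^2\ge(1-\eta)c_ir^2$, where $1\le c_1\le c_2\le\cdots$. Let $\Gamma_\theta$ be the value (2) for these $c_i$. If $U\ge\Gamma_\theta+40\eta\ln n$, the expected cost is at most $n^{34\eta}e^{(1-\theta^2)U}$.*

*Proof.* Since $\Delta\le\lambda$, all clocks are below $U+\lambda$. Suppose the search reaches the node containing a point $y\in B(q,r)$, at depth $j$ and with clock $u$. Backward induction using Proposition 3.3(ii) shows that $y$ is then scanned with probability at least $e^{-3t(D-j)-\theta^2(U+\lambda-u)}$. At the root this gives (a).

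We prove (b) in three steps.

*Step 1: weights that record unlucky splits.* Call the numbers $\ell=(1+\eta)^j\le2\Lambda$, $j\ge0$, *levels*, and let $J$ be their number. Put
$$A_\ell=\{y_i:\ (1-\eta)\ell\le\|q-y_i\|^2/r^2\le(1+\eta)^2\ell\}.$$
To a step from a round group $G$ to a kept child $C'$, assign the weight
$$X=1+\frac{|C'|}{\varphi|G|}+\sum_\ell\frac{|C'\cap A_\ell|}{|G\cap A_\ell|}\,e^{(1-16\eta)\Delta K_\theta(\ell,\sigma)},$$
where $0/0=0$. All other steps have $X=1$ and $\Delta=0$. For a visited node $C$, let $\Pi(C)$ be the product of the weights on its path.

We bound the expected sum of $X$ over the kept children of $G$. Proposition 3.3(i) handles the first term, and (iii) handles each level.

For the middle term, (6) shows that at most a fraction $\varphi$ of $G$ lies within $\sqrt\zeta\,b$ of $q$. Every other point satisfies $\|q-y\|^2\ge\zeta(a^2+b^2)/5$, as one sees by treating $a\le2b$ and $a>2b$ separately. Apply (iii) to such a point with $s=\max(1,\|q-y\|^2/r^2)$. By (8), it is kept with probability at most
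$$e^{3t+(1-\theta^2)\Delta-\lambda\zeta/80}\le\varphi\, e^{3t+(1-\theta^2)\Delta}.$$

The expected sum of $X$ is thus at most $(J+3)e^{3t+(1-\theta^2)\Delta}$. Since $t=O(\sqrt\kappa)$, Lemma 3.2 and induction on $j$ give
$$\mathbb E\sum_{C\text{ visited at depth }j}\Pi(C)\,e^{-(1-\theta^2)u(C)}\le(5/\eta)^{\kappa j}. \tag{9}$$

*Step 2: scanned nodes are small relative to their weights.* Let $H=2^{J+1}e^{J\lambda}$. We claim that every node scanned in line 1 satisfies $|C|\le H\,\Pi(C)$.

This is clear if $|C|\le2M$. Each step multiplies the size by at most $\varphi X$, so it also holds at depth $D$. In the remaining case, the clock has reached $U$.

By (8), the splits with $\sigma>2\Lambda$ contribute at most $\kappa D\le\eta\ln n$ to the clock. Number the other Gaussian splits on the path $1,\dots,m$, and denote their data by $G_j,\sigma_j,\Delta_j,X_j$. Round $\sigma_j$ down to a level $\ell_j$. Put $\xi_j=(1-18\eta)\Delta_j$, and let $\xi$ be the sum of atoms of mass $\xi_j$ at $\ell_j$. We use two facts.

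- At least half of $G_j$ lies in $A_{\ell_j}$. This is Lemma 3.1. When $a^2+b^2<r^2$, the required lower bound on distances comes from the hypothesis of (b).
- Split $j$ multiplies the number of surviving points of $A_\ell$ by at most $X_je^{-\xi_jK_\theta(\ell,\ell_j)}$, and $\xi_jK_\theta(\ell,\ell_j)\le\lambda$. This follows from the definition of $X$, the Lipschitz property and (8).

Fix $i\le m$. Following $A_{\ell_i}$ through the earlier splits gives
$$|G_i|\le2|A_{\ell_i}|\prod_{j<i}X_je^{-\xi_jK_\theta(\ell_i,\ell_j)}. \tag{10}$$

For the later splits, read $\ell_m,\ell_{m-1},\dots,\ell_i$ in this order. Call an index a *record* if its level exceeds all those read before it. There are at most $J$ records, and $m$ is one of them.

Let $l$ be a record, and let $l'$ be the next smaller record, or $i$ if there is none. Every non-record $j\in[l',l)$ has $\ell_j\le\ell_l$, so
$$K_\theta(\ell_l,\ell_j)=\max_sK_\theta(s,\ell_j)\ge K_\theta(\ell_i,\ell_j).$$
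Following $A_{\ell_l}$ through these splits gives
$$|G_l|\le2|G_{l'}|\prod_{\text{non-record }j\in[l',l)}X_je^{-\xi_jK_\theta(\ell_i,\ell_j)}.$$
Multiply these inequalities and (10). Each record omits a term of at most $\lambda$ from the exponent, so
$$|C|\le|G_m|\le H\,\Pi(C)\,|A_{\ell_i}|\,e^{-K_\theta\xi(\ell_i)}.$$

Suppose that $|C|>H\,\Pi(C)$. Then $K_\theta\xi(\ell)\le\ln|A_\ell|$ throughout the support of $\xi$. Every $y_i\in A_\ell$ has $c_i\le(1+4\eta)\ell$. Thus any feasible $\nu$ satisfies
$$\ln|A_\ell|\le K_\theta\nu((1+4\eta)\ell)\le(1+4\eta)^2K_\theta\nu(\ell).$$
Lemma 3.4 gives $\|\xi\|\le(1+4\eta)^2\Gamma_\theta$. The clock is therefore at most
$$\frac{(1+4\eta)^2}{1-18\eta}\Gamma_\theta+\eta\ln n<\Gamma_\theta+40\eta\ln n\le U,$$
a contradiction. This proves the claim.

By (9), the visited nodes and the scans in line 1 have expected cost at most
$$2He^\lambda(D+1)(5/\eta)^{\kappa D}e^{(1-\theta^2)U}\le n^\eta e^{(1-\theta^2)U}.$$

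*Step 3: tiny groups.* A point $y_i$ in an entered tiny group is within $(1+2\eta)r$ of $q$, so $c_i\le1+6\eta$. By (2), there are at most $e^{(1+6\eta)^2\Gamma_\theta}\le e^U$ such points.

Follow the path of one such point. At depth $j$, take the value $e^{(\theta^2-16\eta)u-3tj}$ if the search is still on this path, and zero otherwise. Freeze the value when the point falls in an entered tiny group. By Proposition 3.3(iii) with $s=1$, this is a supermartingale. Hence the point is scanned in a tiny group with probability at most
$$e^{-\theta^2U+16\eta U+3tD}\le n^{33\eta}e^{-\theta^2U}.$$
Summing over these points completes the proof. □

We can now prove the main theorem.

**Theorem 3.6.** *Fix $p\in\{1,2\}$ and $0<\varepsilon\le1$. Let $n$ be sufficiently large and $1\le L\le n$. For any $n$ points in $\mathbb R^d$, a forest of at most $Ln^\varepsilon$ trees can be built in time and space $O((d+L)n^{1+\varepsilon})$ with the following properties.*

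1. *For every query $q$, an exact $\ell_p$ nearest neighbor is returned with probability at least $1-1/n$.*
2. *For every $q$ and every $\theta\in[0,1]$ with $\theta^2\Gamma_\theta(q)\le\ln L$, the query time is $O(d\,n^\varepsilon e^{\Gamma_\theta(q)})$ with probability $1-o(1)$.*

*The query algorithm is given neither $\theta$ nor any information about the distances.*

*Proof.* Take $\eta=\varepsilon/100$, and build independent trees on the images of the data under $f$. Let $R^*=\operatorname{dist}(q,x_{(1)})$.

By binary search, find the data point $y$ minimizing $|f_1(q)-f_1(y)|$. If $q$ is a data point, then $y=q$ almost surely and we stop. Otherwise, with probability $1-O(n^{-2})$, all $n$ standardized Gaussian differences have absolute value in $[n^{-3},n]$. In that case $\operatorname{dist}(q,y)\le n^8R^*$. A geometric sequence of $O(\log n)$ candidate values $R$ then contains one in $[R^*,(1+\eta/4)R^*]$. Condition on an $f$ for which this and (3) hold.

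For $U'=1,2,\dots,\lceil\ln n\rceil$, set
$$\theta'=\min\big(1,\sqrt{\ln L/U'}\big),\qquad U=U'+40\eta\ln n,\qquad T=\lceil3n^\eta e^{\theta'^2U}\ln n\rceil\le Ln^\varepsilon .$$
For each candidate $R$, run a *batch* of searches in $T$ trees, with parameters $r^2=(1+\eta/4)R$, $U$ and $\theta'$. Abort the batch if its cost exceeds $Tn^{35\eta}e^{(1-\theta'^2)U}$. If a batch finishes and has scanned a point with $\operatorname{dist}\le R$, return the closest point it scanned. If no batch does so, scan the whole data set.

A batch can return an answer only if $R\ge R^*$. By Proposition 3.5(a), such a batch, run to completion, misses $x_{(1)}$ with probability at most $n^{-3}$. A union bound proves statement 1.

For statement 2, consider $U'=\lceil\Gamma_\theta(q)\rceil$. Then $U'\ge\Gamma_\theta$ and $\theta'^2U'\ge\theta^2\Gamma_\theta$. The identity
$$2\sqrt{U'g_{\theta'}(w)}=\sqrt{U'}\,(w^{1/2}+w^{-1/2})+\theta'\sqrt{U'}\,(w^{1/2}-w^{-1/2})$$
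gives $U'K_{\theta'}\ge\Gamma_\theta K_\theta$. Rescaling feasible measures shows that $\Gamma_{\theta'}\le U'$.

For $R\in[R^*,(1+\eta/4)R^*]$, the hypothesis of Proposition 3.5(b) now follows from (3). By Markov's inequality, this batch finishes with probability at least $1-n^{-\eta}$, and it scans $x_{(1)}$ except with probability $n^{-3}$. The total cost up to this point is $O(n^{76\eta}e^{U'}\log^2n)$, and each unit of cost takes time $O(d+\log n)$. □

The same proof works if $n$ is only an upper bound on the number $n'$ of points. The space is then $O((d+L)n'n^\varepsilon)$.

The simplest feasible measures already give the trade-off curve of [4], in the range $\rho_u\le\rho_q$, for exact search.

**Corollary 3.7.** *Take $L=n^{\rho_u}$. For every $c>1$ and $\rho_q\ge\rho_u$ satisfying*
$$c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}\ge\sqrt{2c-1},$$
*the same forest answers $q$ in time $O(d\,n^\varepsilon(n^{\rho_q}+N_c))$ with probability $1-o(1)$, where $N_c=|\{i:c_i<c\}|$.*

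*Proof.* Put $U=\max(\rho_q\ln n,\ln N_c)$ and $\theta^2=\rho_u\ln n/U$. Let $\nu$ be an atom of mass $U$ at $c$. If $c_i<c$, then $K_\theta\nu(c_i)\ge U\ge\ln i$. Otherwise
$$K_\theta\nu(c_i)=U(c+\theta(c-1))^2/(2c-1)\ge\ln n.$$
So $\Gamma_\theta\le U$, and Theorem 3.6 applies. □

We turn to the setting of [12, 21]. A probability measure $\mu$ is a *doubling measure of dimension $d_0$* on $\mathcal X$ if its $\ell_p$ balls satisfy $\mu(B(x,\alpha r))\le\alpha^{d_0}\mu(B(x,r))$ for all $x\in\mathcal X$, $r>0$ and $\alpha\ge1$. Here we use a continuous schedule.

**Lemma 3.8.** *Let $\mu$ be a nonatomic doubling measure of dimension $d_0$, let $q\in\mathcal X$, and put $m=d_0/p$. For i.i.d. data from $\mu$, with probability at least $0.96$,*
$$i\le200\,c_i^m\ \text{ for all } i,\qquad \Gamma_1(q)\le m\ln(4/3)+\ln200 .$$

*Proof.* The function $r\mapsto\mu(B(q,r))$ is continuous, so the values $V_i=\mu(B(q,\|q-x_{(i)}\|_p))$ are uniform order statistics. We have $\Pr(nV_1>4)\le e^{-4}$. Daniels' identity [11] gives $\Pr(nV_i\le i/50\text{ for some }i)=1/50$. Outside these events, $i/200\le V_i/V_1\le c_i^m$.

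Take $d\nu=m\,d\sigma/(\sigma(2\sigma-1))$ on $[2,\infty)$. Its mass is $m\ln(4/3)$. For $s\ge2$,
$$K_1\nu(s)=m\int_2^s\frac{d\sigma}\sigma+m\int_s^\infty\frac{s\,d\sigma}{\sigma(2\sigma-s)}=m\ln\frac s2+m\ln2=m\ln s .$$
For $1\le s\le2$, we get $K_1\nu(s)=m\ln\frac4{4-s}\ge m\ln s$. Adding an atom of mass $\ln200$ at $1$ makes $\nu$ feasible. □

To remove the factor $n^\varepsilon$, we place ordinary RP trees above our forests.

**Theorem 3.9.** *In the setting of Lemma 3.8, let $d_0\ge2$, $\varepsilon>0$ and $B=(4/3+\varepsilon)^{d_0/p}$. There is a data structure of size $O(Bdn\log n)$ that returns the exact nearest neighbor of $q$ in time $O(Bd\log^2n)$, with probability at least $0.9$ over the data and the construction.*

*Proof.* We may assume $n$ is large, and we condition on the events of Lemma 3.8 and (3). Let $\varepsilon_1>0$ be small, let $Q$ be a large constant, and let $n_0=\max(Q^m,n_1)$ for a constant $n_1$ chosen last.

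Build an RP tree with leaf size $n_0$ on the images under $f$. A node with $N$ points sorts them along a random direction and splits at the point whose rank is uniform in $[N/4,3N/4]$.

The split separates $q$ from $x_{(1)}$ only if the splitting point is $x_{(1)}$ or projects between them. A point $y$ projects between points $q$ and $x$ with probability at most $\|q-x\|_2/\|q-y\|_2$ [12, Corollary 2]. For the image of $x_{(i)}$, this is at most $2(200/i)^{1/(2m)}$. The separation probability is therefore at most $C_0N^{-1/(2m)}$, for an absolute constant $C_0$.

Node sizes shrink by a factor of at least $4/3$ at each step. By induction on the size, $q$ and $x_{(1)}$ reach the same leaf with probability at least
$$\prod_{j\ge0}\big(1-C_0Q^{-1/2}(3/4)^{j/(2m)}\big)\ge e^{-\varepsilon_1m},$$
provided $Q$ is large in terms of $\varepsilon_1$.

In each leaf, build the structure of Theorem 3.6 with size bound $n_0$, accuracy $\varepsilon_1/\ln Q$ and $L=200(4/3)^m$. Deleting points other than $x_{(1)}$ cannot increase $\Gamma_1$. A leaf containing $x_{(1)}$ therefore returns it in time $O(de^{\varepsilon_1m}L)$ with probability at least $1/2$. Abort any leaf search that takes longer.

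Use $\lceil10e^{\varepsilon_1m}\rceil$ independent RP trees, and return the best answer. All of them fail with probability at most $e^{-5}$. Choosing $\varepsilon_1$ with $\frac43e^{2\varepsilon_1}\le\frac43+\varepsilon$ finishes the proof. □

## 4 Comparison with hashing and a lower bound

With optimal data-independent hashing, $x_{(i)}$ collides with $q$ with probability about $e^{-c_iu}$, for an adjustable $u$. The bound of [10] is then $\min_ue^u(1+\sum_ie^{-c_iu})$, which is $\exp(\max_i(\ln i)/c_i)$ up to logarithmic factors. An atom at $c_n$ shows that $\Gamma_1(q)\le\max_i(\ln i)/c_i$ for every query. Table 1 gives the improvement in two standard cases.

| Data | RP trees [12, 21] | LSH [10] | This paper |
|---|---|---|---|
| $c_2\ge c$, with $c$ fixed | bound is vacuous | $n^{1/c}$ | $n^{1/(2c-1)}$ |
| Doubling measure, ℓ₁ | $d_0^{O(d_0)}$ | $1.445^{d_0}$ | $1.334^{d_0}$ |
| Doubling measure, ℓ₂ | $d_0^{O(d_0)}$ | $1.202^{d_0}$ | $1.155^{d_0}$ |

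Table 1: Leading factors in the query time of exact search.

The first row matches the hashing lower bound of [6]. We now show that the last row is optimal.

Fix a class $\mathcal A$ of measurable subsets of $\mathbb R^d$, of VC dimension $V\ge1$. A *search tree over $\mathcal A$* is a binary tree in which each node has a region in $\mathcal A$. The root's region is $\mathbb R^d$, and each child's region is contained in its parent's. Each leaf is labeled by one data point. A query visits all nodes whose regions contain it, and succeeds if a visited leaf is labeled by its nearest neighbor.

Regions may overlap, labels may repeat, and the tree may depend arbitrarily on the data. The model covers RP trees, spill trees and forests of them, as well as Algorithm 2 with fixed parameters. In these examples, membership in a region takes $\operatorname{poly}(d,\log n)$ arithmetic operations and comparisons, so $V=\operatorname{poly}(d,\log n)$ by [13]. The model does not cover arbitrary data structures.

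**Theorem 4.1.** *For every $0<\varepsilon\le1/2$ there is a $Q$ such that the following holds for all large $d$ and all $n\ge Q^d$. Draw the data and the query independently from the uniform measure on a Euclidean ball, which is doubling of dimension $d$. Any search tree over $\mathcal A$ that succeeds with probability at least $1/2$ satisfies*
$$\frac{\mathbb E[\text{number of nodes}]}n+\mathbb E[\text{number of visited nodes}]\ \ge\ \frac{(4/3)^{d/2}e^{-3\varepsilon d}}{V\ln n}.$$

Rearrangement inequalities were used in [16] for data-independent hashing on the sphere. Here we must also deal with regions tailored to individual data points.

*Proof.* The doubling property follows from convexity. Normalize volume $|\cdot|$ so that a unit ball has volume $1$. Scale the data ball $\Omega$ so that $n=e^{\varepsilon d}|\Omega|$. Its radius is then at least $Q/2$. Intersect all regions with $\Omega$.

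For any $q\in\Omega$, the set $B(q,1)\cap\Omega$ contains the inward cap of $B(q,1)$ cut off at distance $2/Q$ from $q$. This cap has volume $(1-4/Q^2)^{d/2+o(d)}$. For large $Q$, the nearest neighbor is therefore within distance $1$ with probability $1-o(1)$.

Put $\beta=(3/4)^{d/2}$ and $\pi(z,A)=|A\cap B(z,1)|$. Riesz's inequality [17, Theorem 3.7] says that $\iint1_E(z)1_B(y-z)1_A(y)\,dy\,dz$ does not decrease when the three sets are replaced by centered balls of the same volumes. Two unit balls whose centers are at distance $\rho$ intersect in volume at most $(1-\rho^2/4)_+^{d/2}$. Hence, if $|E|=1$,
$$\int_E\pi(z,A)\,dz\le\int_0^1d\,\rho^{d-1}(1-\rho^2/4)^{d/2}\,d\rho+\beta|A|\le\beta(d+|A|).$$
The last step uses that the integrand increases on $[0,1]$. Consequently,
$$E(A)=\{z:\pi(z,A)>\beta(d+|A|)\}$$
has volume less than $1$.

Call a data point $x$ *exceptional* for $A$ if $\pi(x,A)>\beta(d+2+|A|)$. Under any probability measure, a class of VC dimension $V$ has an $\epsilon$-cover in symmetric difference of size $(2/\epsilon)^{O(V)}$ [14]. So there is a fixed family of $n^{O(V)}$ sets such that each $A\in\mathcal A$ has a member $A'$ with $|A\triangle A'|\le\beta$. Every point exceptional for $A$ lies in $E(A')$.

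The number of data points in $E(A')$ is binomial with mean at most $e^{\varepsilon d}$. By a Chernoff bound and a union bound, with probability $1-o(1)$ every $A\in\mathcal A$ has at most $j=O(e^{\varepsilon d}+V\ln n)$ exceptional points. The root has none, since $\beta|\Omega|\ge1$.

Suppose $q$ visits a leaf labeled $x$, with $\|q-x\|\le1$. If $x$ is not exceptional for the leaf's region, charge $q$ to the pair consisting of $x$ and this leaf. Otherwise, take the first node on the path for which $x$ is exceptional, and charge $q$ to $x$ and the parent of that node.

Each node occurs in at most $2j+1$ pairs. If its region is $A$, each such pair receives queries of total volume at most $\pi(x,A)\le\beta(d+2+|A|)$. The sum of $|A|/|\Omega|$ over all nodes is the expected number of nodes visited by $q$. Taking expectations over the data and the tree,
$$\tfrac12-o(1)\le(2j+1)\,\beta\Big((d+2)e^{\varepsilon d}\,\frac{\mathbb E[\text{nodes}]}n+\mathbb E[\text{visited nodes}]\Big).$$
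The theorem follows. □

On these data, Lemma 3.8 bounds the guess $\max_i(\ln i)/(2c_i-1)$ by $0.117d+O(1)$. The true exponent for search trees is $\frac d2\ln\frac43>0.143d$. Thus the interaction between different distances in (2) is a real feature of the problem.

## 5 Conclusion

We have shown that a randomized partition tree, built without a radius or an approximation factor, supports exact ℓ₁ and ℓ₂ search at data-dependent hashing rates. A single potential function bounds its cost on every query. The bound matches the hashing lower bounds when the nearest neighbor is separated by a gap. For Euclidean doubling measures, it is optimal among search trees when time and space per point are balanced. We have not shown that it is optimal for every sequence of distances, or that the base $4/3$ is optimal for doubling measures in ℓ₁. These questions, and a version with practical constants, remain open.
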